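# The cost of linear learning procedures for $p$-energies, and Lipschitz extension from finite sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Hilbert space with a reproducing kernel, the interpolant of least norm depends linearly on the labels. We determine how much of this survives for the $p$-energy of a finite connected weighted graph, where $1<p<\infty$. For every sample of $n$ vertices there is a linear rule whose interpolant has seminorm within a factor $C(p)(\log n/\log\log n)^{|1/2-1/p|}$ of the least possible. This order is optimal in the worst case over graphs. The proof rests on a method for extending Lipschitz maps. The method also shows that a map from $n$ points of a metric space into a Hilbert space extends with a loss of $O(\sqrt{\log n/\log\log n})$, which matches the lower bound of Johnson and Lindenstrauss.

---

Suppose that an unknown function $f$ lies in the unit ball of a space $X$ of functions on $\Omega$, and that we see its values on a sample $S$ of $n$ points. Mendelson [15] obtained learnability from two ingredients. The first is a bound on the fat shattering dimension of the ball, which holds whenever the evaluation functionals are uniformly bounded and $X^*$ has nontrivial type. The second is a rule which fits the sample and keeps the norm under control. He gave such a rule for Hilbert spaces, and its attraction is that it is *linear* in the labels.

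The first ingredient reaches far beyond Hilbert spaces. We ask what it costs to keep the second. That is, we look for a linear map $T$ such that $T(f|_S)$ agrees with $f$ on $S$ and
$$\|T(f|_S)\|\le K\|f\|\qquad\text{for every } f\in X,$$
with $K$ as small as possible.

Our basic example is the discrete form of the Sobolev norm with which [15] ends. It is the *$p$-energy seminorm* of a finite connected graph with positive edge weights $\nu_{uv}$,
$$\|f\|=\Big(\sum_{uv}\nu_{uv}|f(u)-f(v)|^p\Big)^{1/p}.$$
Interpolation of least $p$-energy is a standard way to learn on a graph [6], and for $p\ne2$ it is in general nonlinear.

Even for trees, the existence of a linear substitute was settled only recently. Fefferman and Klartag [5] treated radially symmetric binary trees. Carruth and Israel [4] tied the problem to Sobolev extension in the plane. Arbitrary weighted trees, labelled at the leaves, are treated in [3].

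We solve the problem for the class of all graphs. For fixed $1<p<\infty$, the best $K$ which is valid for every graph and every sample of at most $n$ vertices is of order
$$\Big(\frac{\log n}{\log\log n}\Big)^{|\frac12-\frac1p|}.$$
The size of the graph and its weights play no role in the upper bound, and the rule predicts by taking a weighted average of the labels. The same bound holds in first order and fractional Sobolev spaces with continuous evaluations. For graphs which exclude a fixed minor, $K$ is bounded.

The first section contains the geometric part of the argument, which concerns Lipschitz maps defined on $n$ points. There we also find the exact order in $n$ in the extension theorems of Johnson and Lindenstrauss [7] and of Marcus and Pisier [13]. In the second section we turn nonlinear Lipschitz maps into linear learning procedures, and conversely. The third section contains remarks on noise and on the limits of the method.

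We close the introduction with some notation. Throughout, $n\ge64$ is an upper bound on the number of points, and
$$\lambda_n=\frac{\log n}{\log\log n},\qquad \theta(p)=\Big|\frac12-\frac1p\Big|.$$
The unit ball of $X$ is $B(X)$, and $|\cdot|$ is the Euclidean norm. For a finite set $E$, let $\Delta$ be the simplex of probability vectors $a=(a_e)_{e\in E}$. Its vertices are $\delta_e$, and $H(a)=-\sum a_e\log a_e$ is the entropy. The letters $c,C$ denote positive constants which may change from line to line. They depend only on the parameters named in the statement being proved.

## 1 Lipschitz extension and Entropy

**Definition 1.1** *A Banach space $Y$ is 2-convex with constant $\gamma\in(0,1]$ if for all $u,v\in Y$,*
$$\Big\|\frac{u+v}2\Big\|^2+\gamma\Big\|\frac{u-v}2\Big\|^2\le\frac{\|u\|^2+\|v\|^2}2 .$$

Hilbert spaces have $\gamma=1$. For $1<p\le2$, the space $L_p$ has $\gamma=p-1$ (see [2]).

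**Theorem 1.2** *Let $E$ be a nonempty set of at most $n$ points in a metric space $Z$.*

*(a) If $Y$ is 2-convex with constant $\gamma$, then every 1-Lipschitz map $f:E\to Y$ has an extension $g:Z\to\operatorname{conv}f(E)$ with $\operatorname{Lip}(g)\le C(\gamma)\lambda_n^{1/2}$.*

*(b) If in addition $Z=L_p$ with $1<p<2$, one can achieve $\operatorname{Lip}(g)\le C(p,\gamma)\lambda_n^{\theta(p)}$.*

*(c) If $Z=\ell_p^N$ with $1<p<\infty$, there is a map $R:Z\to\operatorname{conv}E$ which fixes every point of $E$ and satisfies $\operatorname{Lip}(R)\le C(p)\lambda_n^{\theta(p)}$.*

For Hilbert targets, and with $\log n$ in place of $\lambda_n$, part (a) is due to Johnson and Lindenstrauss [7] and part (b) to Marcus and Pisier [13]. Mendel and Naor [14] obtained $\sqrt{\log n}$ for 2-convex targets from Ball's theorem [1]. The lower bound $\lambda_n^{1/2}$ appears in [7], and to our knowledge the gap has not been closed before.

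Part (c) is a nonlinear counterpart of Lewis's theorem [11], by which a $k$-dimensional subspace of $L_p$ is the range of a projection of norm at most $k^{\theta(p)}$.

The idea of gaining a factor $\log\log n$ by averaging over many scales is due to Lee and Naor [10], who proved the bound $O(\lambda_n)$ for arbitrary Banach targets using random partitions. We use instead a convex problem on $\Delta$ with an entropy term, and average over the weight of that term.

To describe this, let $Z$ be a normed space and let $f:E\to Y$ be 1-Lipschitz. Let $W:Z\times\Delta\to[0,\infty)$ be continuous, and convex in its second variable. Let $z:\Delta\to\operatorname{conv}f(E)$ be continuous. For $\beta>0$, denote by $a(x,\beta)$ the minimizer of
$$a\mapsto\beta W(x,a)-H(a).$$
It is unique by strict convexity, and hence continuous in $(x,\beta)$. Put
$$w(x,\beta)=W(x,a(x,\beta)),\qquad z(x,\beta)=z(a(x,\beta)).$$

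**Lemma 1.3** *Let $q\ge1$, $\kappa\ge1$ and $0<\theta\le1/2$. Assume that for all $x\in Z$, $e\in E$, $a\in\Delta$ and $\beta>0$:*

1. *$W(x,\delta_e)\le\kappa\|x-e\|^q$.*
2. *$\|z(a)-f(e)\|\le\kappa\big(W(x,a)^{1/q}+\|x-e\|\big)$.*
3. *If $x\notin E$, then*
$$\limsup_{x'\to x}\frac{\|z(x',\beta)-z(x,\beta)\|}{\|x'-x\|}\le\kappa\big(\beta w(x,\beta)\big)^\theta .$$

*Then $f$ has an extension $g:Z\to\operatorname{conv}f(E)$ with $\operatorname{Lip}(g)\le C(\kappa,q)\lambda_n^\theta$.*

**Proof:** Put $L=\log n$ and $d(x)=\operatorname{dist}(x,E)$, and let $e_x\in E$ be a nearest point to $x$. Since $0\le H\le L$, comparison with $\delta_{e_x}$ gives
$$w(x,\beta)\le\kappa d(x)^q+L/\beta.\tag{1.1}$$
On average a better estimate holds. The function $\psi(\beta)=\min_a(\beta W(x,a)-H(a))$ is concave and Lipschitz on $[0,\infty)$, and $w(x,\beta)$ is a supergradient of $\psi$ at $\beta$. Therefore
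$$\int_0^{\beta_0}w(x,\beta)\,d\beta=\psi(\beta_0)-\psi(0)\le\beta_0\kappa d(x)^q+L.\tag{1.2}$$

Let $A=3L^{\theta/2}$. Since $\sqrt L\le\lambda_n$ and $(2/\theta)^\theta\le2$, we have
$$A\le3\lambda_n^\theta,\qquad (L/\log A)^\theta\le2\lambda_n^\theta.\tag{1.3}$$
Write $z_r(x)=z(x,L/r^q)$. Define $g=f$ on $E$, and
$$g(x)=\frac1{\log A}\int_{d(x)}^{Ad(x)}z_r(x)\,\frac{dr}r\qquad(x\notin E).$$
By (1.1) and assumption 2,
$$\|z_r(x)-f(e)\|\le C(r+\|x-e\|)\qquad\text{for } r\ge d(x).\tag{1.4}$$
It follows that $\|g(x)-f(e)\|\le CA\|x-e\|$ for all $x\in Z$ and $e\in E$.

Fix $x,x'$ with $d'=d(x')\le d=d(x)$, and put $h=\|x-x'\|$. If $h\ge d/2$, comparison of both values with $f(e_x)$ gives $\|g(x)-g(x')\|\le CAh$.

Assume now that $h<d/2$. The intervals $[d,Ad]$ and $[d',Ad']$ have the same measure with respect to $dr/r$. Their symmetric difference has measure at most $2\log(d/d')\le4h/d$, and on it $\|z_r(x')-f(e_x)\|\le CAd$ by (1.4). Hence
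$$\|g(x)-g(x')\|\le CAh+\frac1{\log A}\int_d^{Ad}\|z_r(x)-z_r(x')\|\,\frac{dr}r.$$

Let $x_t$, $0\le t\le1$, be the segment from $x$ to $x'$. It avoids $E$, and $d(x_t)\le2d$. Integrate assumption 3 along this segment, apply Jensen's inequality in $r$, and substitute $\beta=L/r^q$. The last term is then at most
$$\kappa h\int_0^1\Big(\frac1{q\log A}\int_0^{L/d^q}w(x_t,\beta)\,d\beta\Big)^\theta dt\le Ch\Big(\frac L{\log A}\Big)^\theta,$$
by (1.2). The lemma follows from (1.3). ■

Two inequalities are needed in order to verify assumption 3. The first concerns the target. For $1<q\le2$, put
$$\varphi_a(y)=\sum_ea_e\|f(e)-y\|^q,\qquad V(a)=\min_{y\in\operatorname{conv}f(E)}\varphi_a(y).$$
Being a minimum of linear functions, $V$ is concave.

**Lemma 1.4** *Let $Y$ be 2-convex with constant $\gamma$. The minimum defining $V(a)$ is attained at a unique point $z(a)$, which is continuous in $a$. For every other $y\in\operatorname{conv}f(E)$,*
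$$\varphi_a(y)-V(a)\ge c(q,\gamma)\,\|y-z(a)\|^2\big(2V(a)^{1/q}+\|y-z(a)\|\big)^{q-2}.$$

**Proof:** We first check that for $u\neq v$,
$$\frac{\|u\|^q+\|v\|^q}2-\Big\|\frac{u+v}2\Big\|^q\ge c\,(\|u\|+\|v\|)^{q-2}\|u-v\|^2.\tag{1.5}$$
By homogeneity, assume $\|u\|=1+s$ and $\|v\|=1-s$, and put $t=\|u-v\|/2$. The first term on the left is at least $1+q(q-1)s^2/2$. The subtracted term is at most $\min(1,1+s^2-\gamma t^2)^{q/2}$. Whether or not $s^2\ge\gamma t^2/2$, the difference is at least $(q-1)\gamma t^2/4$. This proves (1.5).

Let $z$ be a minimizer. Apply (1.5) to $f(e)-y$ and $f(e)-z$, and use $\varphi_a((y+z)/2)\ge V(a)$. This gives
$$\varphi_a(y)-V(a)\ge c\|y-z\|^2\sum_ea_e\big(2\|f(e)-z\|+\|y-z\|\big)^{q-2}.$$
The inequalities of Jensen and Minkowski now give the stated bound. Uniqueness follows, and continuity follows from uniqueness and compactness. ■

The second inequality concerns the source. For $E\subset L_p$ and $b\in\mathbb R^E$, put
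$$Q(b)=-\sum_{e,e'}b_eb_{e'}\|e-e'\|^p.$$
The nonnegativity in the next lemma goes back to Schoenberg [19].

**Lemma 1.5** *Let $1<p<2$ and $\sum b_e=0$. Then $Q(b)\ge0$, and for all $x,x'\in L_p$,*
$$\Big|\sum_eb_e\big(\|x-e\|^p-\|x'-e\|^p\big)\Big|\le C(p)\,\|x-x'\|\,\|b\|_1^{2\theta(p)}\,Q(b)^{1-1/p}.$$

**Proof:** Consider first real numbers $t_e$. Put
$$G(s)=\sum_e b_e|s-t_e|^p,\qquad\hat b(\xi)=\sum_e b_e\exp(-i\xi t_e).$$
The formula $|t|^p=c_p\int_{\mathbb R}(1-\cos\xi t)|\xi|^{-1-p}d\xi$ yields
$$I:=-\sum_{e,e'}b_eb_{e'}|t_e-t_{e'}|^p=c_p\int|\hat b(\xi)|^2|\xi|^{-1-p}d\xi,$$
$$|G(s)-G(s')|\le c_p|s-s'|\int|\hat b(\xi)|\,|\xi|^{-p}d\xi .$$
If $I=0$, the last integral vanishes. Otherwise, split it at $|\xi|=\rho$. Use Cauchy–Schwarz for $|\xi|\le\rho$, and $|\hat b|\le\|b\|_1$ for $|\xi|>\rho$. The integral is at most
$$C\big(I^{1/2}\rho^{1-p/2}+\|b\|_1\rho^{1-p}\big).$$
With $\rho^{p/2}=\|b\|_1I^{-1/2}$ we obtain
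$$|G(s)-G(s')|\le C|s-s'|\,\|b\|_1^{2/p-1}I^{1-1/p}.$$

Apply this at each point of the underlying measure space, taking for $t_e,s,s'$ the values of $e,x,x'$. The integral of $I$ is $Q(b)$, so Hölder's inequality completes the proof. ■

**Proof of Theorem 1.2:** *Parts (a) and (b).* The map $x\mapsto(\operatorname{dist}(x,e))_{e\in E}$ into $\ell_\infty(E)$ is 1-Lipschitz, and is isometric on $E$. So in (a) we may assume that $Z$ is a normed space.

In (a), take $q=2$, $\theta=1/2$ and $Q=0$. In (b), take $q=p$, $\theta=\theta(p)$ and $Q$ as above. Let $z(a)$ be as in Lemma 1.4, and set
$$m(x,a)=\sum_ea_e\|x-e\|^q,\qquad W(x,a)=9m(x,a)+Q(a)-V(a).$$
Functionals of this kind, without the entropy, appear in Minty's approach to Kirszbraun's theorem [16].

The function $W$ is convex in $a$. Since $\|f(e)-f(e_x)\|\le2\|x-e\|$, we have $0\le V\le2^qm\le4m$. The triangle inequality gives $-4m\le Q(a)\le0$. Thus
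$$m\le W\le9m,$$
and assumption 1 of Lemma 1.3 holds. So does assumption 2, because
$$\|z(a)-f(e')\|\le\sum_ea_e\big(\|z(a)-f(e)\|+\|e-x\|\big)+\|x-e'\|\le3m^{1/q}+\|x-e'\|.$$

To verify assumption 3, fix $x\notin E$ and $\beta>0$, and let $x'$ be close to $x$. Write
$$a=a(x,\beta),\quad a'=a(x',\beta),\quad\bar a=\frac{a+a'}2,\quad b=\frac{a'-a}2.$$
Put $h=\|x-x'\|$, $m=m(x,a)>0$ and $\chi^2=\sum_{\bar a_e>0} b_e^2/\bar a_e$. Note that $\|b\|_1\le\chi$.

The function $J=Q-V-H/\beta$ does not depend on $x$. Consider its convexity defect
$$D=\frac{J(a)+J(a')}2-J(\bar a).$$
Its three terms contribute as follows.

- The quadratic form contributes $Q(b)$.
- The entropy contributes at least $\chi^2/(4\beta)$, since $(t\log t)''\ge1/(2\bar a_e)$ between $a_e$ and $a'_e$.
- The term $-V$ contributes the average of $\varphi_a(z(\bar a))-V(a)$ and $\varphi_{a'}(z(\bar a))-V(a')$.

Apply Lemma 1.4 to the last two differences. By continuity, the quantity which is raised there to the power $q-2$ is at most $5m^{1/q}$ when $x'$ is close enough to $x$. Hence
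$$D\ge Q(b)+\frac{\chi^2}{4\beta}+c\,m^{1-2/q}\|z(a)-z(a')\|^2.\tag{1.6}$$

On the other hand, $a$ minimizes $9m(x,\cdot)+J$, and $a'$ minimizes $9m(x',\cdot)+J$. Comparing each of them with $\bar a$ and adding, we get
$$2D\le9\sum_eb_e\big(\|x-e\|^q-\|x'-e\|^q\big).\tag{1.7}$$

In case (a), for $x'$ close to $x$, the right side of (1.7) is at most
$$9h\chi\Big(\sum_e\bar a_e(\|x-e\|+\|x'-e\|)^2\Big)^{1/2}\le Ch\sqrt{\beta Dm}.$$
Thus $D\le C\beta mh^2$. In case (b), Lemma 1.5 and (1.6) bound the right side by
$$Ch(\beta D)^\theta D^{1-1/p}=Ch\beta^\theta\sqrt D,$$
so that $D\le C\beta^{2\theta}h^2$. In both cases (1.6) yields
$$\|z(a)-z(a')\|\le C(\beta m)^\theta h.$$
Since $m\le w(x,\beta)$, assumption 3 holds, and Lemma 1.3 applies.

*Part (c).* For $p<2$ this is (b) applied to the identity map. For $p=2$ we take the nearest point map onto $\operatorname{conv}E$. So let $p>2$, $k=p/2$ and $\theta=\theta(p)$. Take $f$ to be the identity and $q=p$, and set
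$$z(a)=\sum_ea_ee,\qquad s_i=(x_i-z_i(a))^2+\sum_ea_e(x_i-e_i)^2,\qquad W(x,a)=\sum_{i=1}^Ns_i^k.$$
The weights $s_i^{k-1}$ will play the role of Lewis's change of density, but here they vary with $x$.

The function $W$ is convex in $a$. Assumptions 1 and 2 hold, since $W(x,\delta_e)=2^k\|x-e\|^p$ and $\|x-z(a)\|^p\le W(x,a)$.

A coordinate which is constant on $E$ contributes to $W$ a term independent of $a$, and the corresponding coordinate of $z$ is constant. We omit such coordinates from the sums below. The remaining $s_i$ are positive on the relative interior of $\Delta$. The minimizer lies in that interior, because the entropy has infinite slope at the boundary. By the implicit function theorem, $a(x,\beta)$ is smooth in $x$.

Let $b$ be its derivative in a direction $v$, and let $u=\sum b_ee$ be the corresponding derivative of $z$. Put $\chi^2=\sum b_e^2/a_e$. Differentiating the first order condition and pairing with $b$, we find
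$$W_{aa}(b,b)+\chi^2/\beta=-W_{ax}(b,v).$$
Let $\sigma_i$ be the derivative of $s_i$ with respect to $a$ in the direction $b$. Since $\sum b_e=0$,
$$(s_i)_{aa}(b,b)=2u_i^2,\qquad (s_i)_x(v)=4(x_i-z_i)v_i,\qquad (s_i)_{ax}(b,v)=-4u_iv_i.$$
Our identity therefore reads
$$\sum_i\Big(k(k-1)s_i^{k-2}\sigma_i^2+2ks_i^{k-1}u_i^2\Big)+\frac{\chi^2}\beta=\sum_i\Big(4ks_i^{k-1}u_iv_i-4k(k-1)s_i^{k-2}\sigma_i(x_i-z_i)v_i\Big).$$
Use $4u_iv_i\le u_i^2+4v_i^2$ and $4|\sigma_i(x_i-z_i)v_i|\le\sigma_i^2+4s_iv_i^2$, followed by Hölder's inequality. This gives
$$k\sum_is_i^{k-1}u_i^2+\frac{\chi^2}\beta\le p^2\sum_is_i^{k-1}v_i^2\le p^2w(x,\beta)^{2\theta}\|v\|^2=:B.$$
Moreover, $|u_i|=|\sum_eb_e(e_i-x_i)|\le\chi\sqrt{s_i}$. Consequently
$$\|u\|^p\le\chi^{p-2}\sum_is_i^{k-1}u_i^2\le(\beta B)^{k-1}B.$$
In other words, $\|u\|\le p\,(\beta w(x,\beta))^\theta\|v\|$. This is assumption 3, and Lemma 1.3 completes the proof. ■

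We next show that the dependence on $n$ is optimal in all three parts. The argument combines the discretization of [7] with Sobczyk's uncomplemented subspaces [20]. We include it because the second section depends on it.

**Theorem 1.6** *There is an absolute constant $c>0$ for which the following hold.*

*(a) For $1\le p\le2$ there are a set $E\subset\ell_p^N$ of at most $n$ points and a 1-Lipschitz map $E\to\ell_2$, every extension of which to $\ell_p^N$ has Lipschitz constant at least $c\lambda_n^{\theta(p)}$.*

*(b) For $1\le p<\infty$ there are a subspace $Y\subset\ell_p^N$ and a set $E\subset Y$ of at most $n$ points, such that every $R:\ell_p^N\to Y$ which fixes the points of $E$ has $\operatorname{Lip}(R)\ge c\lambda_n^{\theta(p)}$.*

**Proof:** Let $N\ge2$ be the largest power of 2 with $(4N)^N\le n$. Then $N\ge c\lambda_n$. Let $Y\subset\mathbb R^N$ be a subspace of dimension $N/2$, and put $\varepsilon=1/(6N^2)$. The Euclidean unit sphere of $Y$ has an $\varepsilon$-net $E$ with at most $(1+2/\varepsilon)^{N/2}\le n$ points.

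Suppose that $R:\mathbb R^N\to Y$ fixes the points of $E$ and is $N^2$-Lipschitz for the Euclidean norm. Let $\tilde R$ be its convolution with a smooth probability density supported in the ball of radius $\varepsilon$. On the unit sphere of $Y$,
$$|\tilde R(y)-y|\le2\varepsilon N^2+\varepsilon\le1/2.$$
By the divergence theorem in $Y$, the average divergence of $\tilde R|_Y$ over the unit ball is at least $N/4$. So at some point the derivative $P:\mathbb R^N\to Y$ of $\tilde R$ satisfies
$$\operatorname{tr}P\ge N/4.\tag{1.8}$$
For any choice of norms on the source and the target, $\|P\|\le\operatorname{Lip}(R)$.

For (a), Kashin's theorem [9] provides $Y$ on which $\|y\|_1\ge c\sqrt N|y|$, and hence $\|y\|_p\ge cN^{\theta(p)}|y|$. The identity from $(E,\|\cdot\|_p)$ to $(Y,|\cdot|)$ is thus $CN^{-\theta(p)}$-Lipschitz. Let $R$ be a $K$-Lipschitz extension. By orthogonal projection we may assume that its range is in $Y$. If $K\le1$, then (1.8) applies, and $\operatorname{tr}P\le NK$. In any case $K\ge1/4$, and (a) follows by rescaling.

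For (b), let $U$ be the normalized Walsh matrix. It is symmetric and orthogonal, its entries are $\pm N^{-1/2}$, and its trace is zero. Take $Y=\ker(U-I)$. We may assume that $R$ is $N$-Lipschitz on $\ell_p^N$, so that (1.8) applies. Since $UP=P$, we have $\operatorname{tr}P=\operatorname{tr}UP=\operatorname{tr}PU$. Estimating the diagonal entries by Hölder's inequality,
$$\operatorname{tr}UP\le N\cdot N^{1/2-1/p}\|P\|,\qquad\operatorname{tr}PU\le N\cdot N^{1/p-1/2}\|P\|.$$
One of the two exponents equals $-\theta(p)$. Hence $\operatorname{Lip}(R)\ge N^{\theta(p)}/4$. ■

## 2 Energy spaces and linear Learning Procedures

Let $X$ be a linear space of real functions on $\Omega$ with a seminorm, and let $S=\{\omega_j\}\subset\Omega$ be finite.

**Definition 2.1** *A linear procedure on $S$ is a linear map $T:X|_S\to X$ such that $(Ty)|_S=y$. It has cost at most $K$ if $\|T(f|_S)\|\le K\|f\|$ for every $f\in X$. It is an averaging procedure if $Ty=\sum_jy_ja_j$, where $a_j\in X$, $a_j\ge0$ and $\sum_ja_j\le1$.*

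The procedure of [15] in a Hilbert space has cost 1. We replace the Hilbert structure by the following property, which is a special case of the contraction properties studied by Kajino and Shimizu [8].

**Definition 2.2** *The space $X$ is $p$-contractive if the following holds. Whenever $f_1,\dots,f_N\in X$ and $\Phi:\ell_p^N\to\ell_p^N$ is 1-Lipschitz with $\Phi(0)=0$, the coordinates $g_i$ of $\Phi(f_1,\dots,f_N)$ belong to $X$ and*
$$\sum_i\|g_i\|^p\le\sum_i\|f_i\|^p.$$

**Example – Graphs and Sobolev spaces:** The $p$-energy of a graph is $p$-contractive, since the inequality holds on each edge. For the same reason, so is every norm of the form
$$\|f\|^p=\int|f|^pd\mu+\iint|f(\omega)-f(\omega')|^p\,d\nu(\omega,\omega').$$
This includes the fractional Sobolev spaces $W^{s,p}(\mathbb R^d)$ with $d/p<s<1$, in which evaluations are continuous.

Another example is $W^{1,p}(\Omega)$ for $p>d$ and any open $\Omega\subset\mathbb R^d$, with
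$$\|f\|^p=\int_\Omega\Big(|f|^p+\sum_j|\partial_jf|^p\Big)\eta\,dx,$$
where $\eta$ is any positive continuous weight. Here the inequality follows by differentiating along almost every line parallel to a coordinate axis.

**Theorem 2.3** *Let $1<p<\infty$.*

*(a) Let $X$ be a $p$-contractive normed space with continuous evaluation functionals, or the space of functions on a finite connected weighted graph with the $p$-energy seminorm. Then every sample of at most $n$ points admits an averaging procedure of cost at most $C(p)\lambda_n^{\theta(p)}$.*

*(b) There are a finite connected weighted graph and a sample of at most $n$ vertices on which every linear procedure has cost at least $c\lambda_n^{\theta(p)}$ for the $p$-energy seminorm. Here $c>0$ is absolute.*

The link with the first section is a minimax argument. Similar arguments produce vertex sparsifiers from rounding and extension theorems, see Moitra [17] and Makarychev and Makarychev [12]. We use the following standard form.

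**Lemma 2.4** *Let $K>0$, $p\ge1$, and let $\phi_1,\dots,\phi_N$ be nonnegative convex functions on a convex set. Assume that for every strictly positive probability vector $t$, some point satisfies $\sum t_i\phi_i\le K^p$. Then some point satisfies $\max_i\phi_i\le(2K)^p$.*

**Proof:** The vectors which dominate some value of $(\phi_1,\dots,\phi_N)$ form a convex subset of $\mathbb R_+^N$. Suppose that it misses the open convex set $\{\xi:\max\xi_i<(2K)^p\}$. By separation, there is a probability vector $t$ with $\sum t_i\phi_i\ge(2K)^p$ everywhere. The probability vector $(\frac34t_i+\frac1{4N})_i$ then contradicts the assumption. ■

For $f_1,\dots,f_N\in X$, write $\mathbf f=(f_1,\dots,f_N):\Omega\to\ell_p^N$.

**Lemma 2.5** *Let $1\le p<\infty$. Let $X$ be a normed space with continuous evaluations, and assume that $X|_S=\mathbb R^S$. Suppose that for every finite family $f_1,\dots,f_N\in X$ there are $g_1,\dots,g_N\in X$ with*
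$$\mathbf g=\mathbf f\text{ on }S,\qquad\mathbf g(\Omega)\subset\operatorname{span}\mathbf f(S),\qquad\sum\|g_i\|^p\le K^p\sum\|f_i\|^p.$$
*Then there is a linear procedure on $S$ of cost at most $4K$. If one can always achieve $\mathbf g(\Omega)\subset\operatorname{conv}(\{0\}\cup\mathbf f(S))$, then there is an averaging procedure of this cost.*

**Proof:** The set $B(X)|_S$ is a bounded symmetric convex neighbourhood of $0$ in $\mathbb R^S$. Choose $h_1,\dots,h_N\in B(X)$ such that the convex hull of the vectors $\pm h_i|_S$ contains $\frac12B(X)|_S$.

Given a strictly positive probability vector $t$, apply the hypothesis to $f_i=t_i^{1/p}h_i$. The restrictions $f_i|_S$ span $\mathbb R^S$, so the vectors $\mathbf f(\omega_j)$ are linearly independent. Thus there is a unique representation
$$\mathbf g(\omega)=\sum_ja_j(\omega)\mathbf f(\omega_j).$$
Each $a_j$ is a linear combination of the $g_i$, so it belongs to $X$. Also $a_j(\omega_l)=\delta_{jl}$. Hence $Ty=\sum y_ja_j$ is a linear procedure, and under the additional hypothesis it is an averaging one. Since $T(f_i|_S)=g_i$,
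$$\sum_it_i\|T(h_i|_S)\|^p\le K^p.$$

The linear procedures form a convex set, and so do the averaging ones. By Lemma 2.4, one of them satisfies $\|T(h_i|_S)\|\le2K$ for every $i$. Its cost is at most $4K$. ■

**Proof of Theorem 2.3:** *(a)* Assume first that $X$ is normed. Discard the sample points at which all of $X$ vanishes, and keep one point from each group which $X$ does not distinguish. Some $f\in X$ then takes distinct nonzero values on $S$. Composing it with Lipschitz functions that vanish at $0$ shows that $X|_S=\mathbb R^S$.

Given $\mathbf f$, apply Theorem 1.2(c) to $E=\{0\}\cup\mathbf f(S)$. We obtain a map $R$ with $R(0)=0$ and $\operatorname{Lip}(R)\le K=C(p)\lambda_n^{\theta(p)}$. By contractivity, applied to $R/K$, the map $\mathbf g=R\circ\mathbf f$ satisfies all the hypotheses of Lemma 2.5.

For a graph, fix $\omega_1\in S$. The functions vanishing at $\omega_1$ form a $p$-contractive normed space $X_0$. Let $T_0$ be the averaging procedure just obtained for $X_0$ and $S\setminus\{\omega_1\}$. Then
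$$Ty=y_1+T_0\big((y_j-y_1)_{j\ne1}\big)\tag{2.1}$$
is an averaging procedure on $S$ with the same bound on its cost. Its coefficients add up to one.

*(b)* Suppose that on every finite connected weighted graph, every sample of at most $n$ vertices admits a linear procedure of cost at most $K$. Take $E\subset Y\subset\ell_p^N$ from Theorem 1.6(b), and let $\Omega\subset\ell_p^N$ be a finite set containing $E$.

Let $t$ be a strictly positive probability vector on the pairs of distinct points of $\Omega$. Give the complete graph on $\Omega$ the weights $\nu_{xx'}=t_{xx'}\|x-x'\|^{-p}$. The coordinate functions $f_i(x)=x_i$ then satisfy $\sum\|f_i\|^p=1$.

Let $T$ be a procedure of cost at most $K$ on the sample $E$, and put $g_i=T(f_i|_E)$. Then $\mathbf g$ fixes the points of $E$. If $\xi\perp Y$, then $\sum\xi_if_i$ vanishes on $E$, so $\sum\xi_ig_i=0$ by linearity. Thus $\mathbf g(\Omega)\subset Y$. Moreover,
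$$\sum_{\{x,x'\}}t_{xx'}\frac{\|\mathbf g(x)-\mathbf g(x')\|^p}{\|x-x'\|^p}=\sum_i\|g_i\|^p\le K^p.$$

The maps $\Omega\to Y$ which fix the points of $E$ form a convex set. By Lemma 2.4, one of them is $2K$-Lipschitz. Let $\Omega$ increase to a countable dense subset of $\ell_p^N$, and pass to a pointwise convergent subsequence. The limit extends to a $2K$-Lipschitz map $\ell_p^N\to Y$ which fixes the points of $E$. Theorem 1.6(b) gives $2K\ge c\lambda_n^{\theta(p)}$. ■

The graphs in (b) must contain large complete minors, as the next result shows. Trees correspond to $r=3$, and planar graphs are covered by $r=5$.

**Corollary 2.6** *Let $1\le p<\infty$. On a finite connected weighted graph with no $K_r$ minor, every sample admits a linear procedure of cost at most $Cr^2$, where $C$ is absolute. If $1<p<\infty$ and $p\ne2$, then the cost is bounded on the connected members of a minor-closed family of finite graphs, uniformly in the weights and the sample, if and only if the family omits some graph.*

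**Proof:** We use the following theorem of Lee and Naor [10]. In a graph with positive edge lengths and no $K_r$ minor, every 1-Lipschitz map from a set of vertices to a Banach space extends to all the vertices with Lipschitz constant at most $Cr^2$.

Given $f_1,\dots,f_N$ in the space $X_0$ above, assign to the edge $uv$ the length $\|\mathbf f(u)-\mathbf f(v)\|$, and contract the edges of length zero. Extend the map $\mathbf f|_S$, regarded as a map into $\operatorname{span}\mathbf f(S)$. The extension $\mathbf g$ satisfies
$$\|\mathbf g(u)-\mathbf g(v)\|\le Cr^2\|\mathbf f(u)-\mathbf f(v)\|$$
on every edge. The first assertion follows from Lemma 2.5 and (2.1).

A minor-closed family which omits some graph omits some $K_r$. For the family of all graphs, the cost is unbounded by Theorem 2.3(b). ■

Finally, a bound on the cost controls the error of prediction. For a seminorm $\rho$ on $X$ and an arbitrary rule $\mathcal A:X|_S\to X$, put
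$$\operatorname{err}_\rho(\mathcal A)=\sup_{f\in B(X)}\rho\big(f-\mathcal A(f|_S)\big).$$

**Corollary 2.7** *Let $X$, $S$ and $T$ be as in Theorem 2.3(a). For every seminorm $\rho$ and every rule $\mathcal A$, linear or not,*
$$\operatorname{err}_\rho(T)\le C(p)\lambda_n^{\theta(p)}\operatorname{err}_\rho(\mathcal A).$$

**Proof:** If $h\in B(X)$ vanishes on $S$, then $h$ and $-h$ give the same labels. Therefore $\rho(h)\le\operatorname{err}_\rho(\mathcal A)$. For $f\in B(X)$, the function $f-T(f|_S)$ vanishes on $S$ and has norm at most $1+C(p)\lambda_n^{\theta(p)}$. ■

In particular, $\rho$ may be the $L_2(\mu)$ norm for any $\mu$ with $X\subset L_2(\mu)$. The procedure $T$ does not depend on $\mu$.

## 3 Concluding Remarks

The results on graphs also cover noisy labels. Given $\alpha_j>0$, attach to each sample vertex $\omega_j$ a new leaf by an edge of weight $\alpha_j$, and place the label $y_j$ on that leaf. Theorem 2.3(a), applied to the enlarged graph, gives a function $g$ which is linear in $y$ and minimizes
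$$\Big(\|g\|^p+\sum_j\alpha_j|g(\omega_j)-y_j|^p\Big)^{1/p}$$
up to a factor $C(p)\lambda_n^{\theta(p)}$.

Our procedure depends on $p$ and on the positions of the sample points. Once it is known, each prediction is a weighted average of at most $n$ labels. We obtained it by separation, and we make no claim about the time needed to compute the weights.

We have not determined the order of the cost for general graphs at $p=1$ or $p=\infty$. The constants in our upper bounds deteriorate at both ends. Some assumption on the target is needed in Theorem 1.2(a), since Naor and Rabani [18] proved a lower bound of order $\sqrt{\log n}$ for arbitrary Banach targets.

In view of the role of type in [15], it is natural to ask whether Theorem 1.2(b) remains true when $L_p$ is replaced by any Banach space whose modulus of smoothness has power type $p$. Our proof uses the structure of $L_p$ only in Lemma 1.5.

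## References

[1] K. Ball: Markov chains, Riesz transforms and Lipschitz maps, Geom. Funct. Anal. 2 (1992), 137–172

[2] K. Ball, E.A. Carlen, E.H. Lieb: Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math. 115 (1994), 463–482

[3] Bounded linear Sobolev extension operators on weighted trees via martingales and complemented subspaces of $\ell_p$, preprint, arXiv:2612.23729, 2026

[4] J. Carruth, A. Israel: The Sobolev extension problem on trees and in the plane, arXiv:2406.12097, 2024

[5] C. Fefferman, B. Klartag: Linear extension operators for Sobolev spaces on radially symmetric binary trees, Adv. Nonlinear Stud. 23 (2023)

[6] M. Herbster, G. Lever: Predicting the labelling of a graph via minimum $p$-seminorm interpolation, *Proceedings of COLT*, 2009

[7] W.B. Johnson, J. Lindenstrauss: Extensions of Lipschitz mappings into a Hilbert space, Contemp. Math. 26 (1984), 189–206

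[8] N. Kajino, R. Shimizu: Contraction properties and differentiability of $p$-energy forms with applications to nonlinear potential theory on self-similar sets, preprint, 2024

[9] B.S. Kashin: Diameters of some finite-dimensional sets and classes of smooth functions, Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977), 334–351

[10] J.R. Lee, A. Naor: Extending Lipschitz functions via random metric partitions, Invent. Math. 160 (2005), 59–95

[11] D.R. Lewis: Finite dimensional subspaces of $L_p$, Studia Math. 63 (1978), 207–212

[12] K. Makarychev, Y. Makarychev: Metric extension operators, vertex sparsifiers and Lipschitz extendability, Israel J. Math. 212 (2016), 913–959

[13] M.B. Marcus, G. Pisier: Characterizations of almost surely continuous $p$-stable random Fourier series and strongly stationary processes, Acta Math. 152 (1984), 245–301

[14] M. Mendel, A. Naor: Some applications of Ball's extension theorem, Proc. Amer. Math. Soc. 134 (2006), 2577–2584

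[15] S. Mendelson: Learnability in Hilbert spaces with reproducing kernels, J. Complexity 18 (2002), 152–170

[16] G.J. Minty: On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions, Bull. Amer. Math. Soc. 76 (1970), 334–339

[17] A. Moitra: Approximation algorithms for multicommodity-type problems with guarantees independent of the graph size, *Proceedings of FOCS*, 2009

[18] A. Naor, Y. Rabani: On Lipschitz extension from finite subsets, Israel J. Math. 219 (2017), 115–161

[19] I.J. Schoenberg: Metric spaces and positive definite functions, Trans. Amer. Math. Soc. 44 (1938), 522–536

[20] A. Sobczyk: Projections in Minkowski and Banach spaces, Duke Math. J. 8 (1941), 78–106
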